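# Sharing One Reference Sample among Arbitrary Tests: A log log K Law for False Discovery Rate Control

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $K$ independent groups, each tested against the same i.i.d. reference sample. The Benjamini–Hochberg (BH) procedure is known to control the false discovery rate (FDR) in this design for special statistics, such as a quantile of a common score. We give a procedure with finite-sample FDR control for arbitrary valid tests. It divides the reference into $q$ blocks and applies BH to an order statistic of each group's $q$ p-values. With the maximum, the Benjamini–Yekutieli factor $\log K$ is replaced by at most $(1+q\log K)^{1/q}$.

If $q/\log\log K$ and the number of non-null groups tend to infinity, a randomized version at level $\alpha$ is asymptotically at least as powerful, under every alternative, as BH at any fixed level below $\alpha/(1+\alpha)$ with a private block for each group. We show that order $\log\log K$ blocks are necessary for any procedure in the worst case over testing problems, and we find the sharp constant for a specified class of signals.

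Finally, we study unsplit batch conformal p-values with arbitrary batch scores. For groups of size $m$, a reference of size $mM$ with integer $M$, and $K=\lfloor M^\gamma\rfloor$ with non-integer $1<\gamma<m$, the worst-case correction that BH needs has exact order $(\log\log K)^{\lfloor\gamma\rfloor}$.

## 1 Introduction

Many studies compare a large number of groups with one control. An unusual control sample then affects every comparison, so the p-values are dependent.

Lee, Dobriban and Tchetgen Tchetgen (2025) proved that BH controls the FDR in this design for their *batch conformal p-values*. These test equality of distributions through one quantile of a scalar score, in one direction, with the score common to all groups. For other tests, those authors discuss two alternatives: dividing the reference into $K$ parts, or lowering the level by a factor of about $\log K$. Their experiments also include BH with permutation p-values, for which they have no guarantee.

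In practice the choice of test should depend on the scientific question. It may be a kernel test, a two-sided test, a test of a parameter, or a different test for every group. We therefore ask what it costs to share a reference when the tests are arbitrary. Our results are as follows.

**FDR control for any tests.** The reference need only be divided into a few blocks, each of which is used by all groups. We obtain an explicit correction factor that equals the Benjamini–Yekutieli constant for one block and tends to one when $q/\log\log K\to\infty$. We also bound the FDR conditional on the reference (Theorem 1).

**A power guarantee without regularity conditions.** Slightly more than order $\log\log K$ shared blocks asymptotically match the power of $K$ private blocks, up to a factor $1+\alpha$ in the level, provided that the number of non-null groups grows (Theorem 2).

**The sharp number of blocks.** Suppose that the tests detect each signal with probability at least $\beta$, and that a factor $\lambda$ of slack in the level is available. The worst-case number of blocks needed is asymptotic to $\log\log K/\mathrm{kl}(\beta,\beta/\lambda)$. The lower bound applies to all procedures, including those that see the raw data (Theorem 3).

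**Batch conformal p-values with arbitrary scores.** Without splitting, the guarantee of Lee et al. does not extend to general batch scores: the FDR can tend to one. When $K$ is a non-integer power $\gamma>1$ of the ratio of reference size to group size, and groups have more than $\gamma$ points, the necessary and sufficient correction has order $(\log\log K)^{\lfloor\gamma\rfloor}$ (Theorem 4).

### 1.1 Notations

We write $[K]=\{1,\dots,K\}$ and $\ell=\log\log K$. The Kullback–Leibler divergence between Bernoulli laws with means $x$ and $y$ is $\mathrm{kl}(x,y)$. The probability that a $\mathrm{Bin}(N,\rho)$ variable equals $i$ is $\mathrm b(i;N,\rho)$. The false discovery proportion (FDP) is the fraction of rejections that are true nulls, and is zero if nothing is rejected. Its mean is the FDR.

### 1.2 Problem setup

The reference consists of i.i.d. blocks $X=(X^1,\dots,X^q)$. Typically these are disjoint parts of an i.i.d. sample, each of size $n_0$. The groups $Y_1,\dots,Y_K$ are independent of each other and of $X$. All sample spaces are arbitrary.

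For each $k$ we are given a hypothesis $H_k$ and a measurable function $p_k$ with values in $[0,1]$. We assume only validity:
$$
H_k\text{ true}\quad\Longrightarrow\quad \mathbb P\{p_k(X^1,Y_k)\le t\}\le t\quad\text{for all }t\ge0. \tag{1}
$$
Any randomization used by a test can be included in $Y_k$. Let $I_0$ and $I_1$ index the true and false hypotheses, with sizes $K_0$ and $K_1$.

Equality of distributions is one possible hypothesis. Others, such as equality of one parameter, are covered whenever a test satisfying (1) is available.

### 1.3 Related work

Benjamini and Yekutieli (2001) proved FDR control for BH under positive regression dependence, and with a harmonic correction under arbitrary dependence. Bates et al. (2023) verified positive dependence for conformal p-values with a shared calibration set, and Lee et al. (2025) extended this to quantiles of batches. Conformal methods with more general batch scores appear in Gazin et al. (2025).

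A shared reference makes the p-values conditionally independent. This alone does not improve the harmonic bound, as shown in the preprint arXiv:2612.48850. BH can also fail for correlated two-sided Gaussian tests (Dobriban, 2026). Our method uses the additional fact that the shared data consist of independent pieces.

The closest general method is conditional calibration (Fithian and Lei, 2022, Appendix B.4). It handles permutation tests of equality with a shared control and uses the whole reference. It requires recalibration over relabelings of the data and may need a pruning step. We know of no assumption-free power guarantee for it. Our procedure needs only the $Kq$ p-values.

Bates et al. also construct p-values that are valid conditional on the calibration set. Bian and Barber (2023) show that such validity can fail for full conformal prediction. Corollary 1 below gives a conditionally valid modification of any test.

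Several ingredients are classical. Order statistics of p-values were combined by Rüger (1978) and Meinshausen, Meier and Bühlmann (2009). Gaining confidence from independent blocks is the idea behind median-of-means estimation. Our moment calculation is related to the binomial moment bounds of Schmidt, Siegel and Srinivasan (1995). Lemma 1 is the usual leave-one-out argument, applied conditionally, as in Lim (2026).

## 2 Methodology and theoretical results

### 2.1 Review of the Benjamini–Hochberg procedure

BH at level $a$ (Benjamini and Hochberg, 1995) finds the largest $R$ such that at least $R$ p-values are at most $aR/K$, and rejects those hypotheses. We will often use the following consequence: if $s$ p-values are all at most $as/K$, then all $s$ are rejected.

### 2.2 Existing methods

Our benchmark is **BH with private controls**. Each group receives its own independent copy of $X^1$, and BH is applied to the resulting independent p-values. This controls the FDR for any tests, but uses $Kn_0$ reference observations.

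At the other extreme, all groups share one block and the level is divided by $\sum_{i\le K}1/i$. This uses $n_0$ reference observations, but lowers the level by a factor of about $7.5$ when $K=1000$.

### 2.3 Proposed method: order statistics over reference blocks

Test every group against every block. Let $p_{k,(1)}\le\dots\le p_{k,(q)}$ be the ordered values of $p_k(X^j,Y_k)$, $j\in[q]$. Fix a rank $g\in[q]$ and use either
$$
\tilde p_k=\frac qg\,p_{k,(g)}
\qquad\text{or}\qquad
\tilde p_k=p_{k,(\max\{U_k,g\})}, \tag{2}
$$
where the $U_k$ are independent, uniform on $[q]$, and independent of the data. We call these the *deterministic* and *randomized* versions. In both, a group can be rejected only if at least $g$ blocks support the rejection. For $g=q$, both equal the maximum.

For $1\le d\le g$, define
$$
A_d=\prod_{i=0}^{d-1}\frac{1-i/q}{1-i/g},\qquad
H_{K,d}=\sum_{i=1}^K\Big\{1-\Big(1-\frac1i\Big)^d\Big\},\qquad
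c=\min_{1\le d\le g}(A_dH_{K,d})^{1/d}. \tag{3}
$$

> **Algorithm 1: Testing against a shared reference**
>
> **Input:** Blocks $X^1,\dots,X^q$, groups $Y_1,\dots,Y_K$, tests $p_k$, rank $g$, level $\alpha$.
>
> **Step 1:** Compute $p_k(X^j,Y_k)$ for all $k$ and $j$.
>
> **Step 2:** Form $\tilde p_1,\dots,\tilde p_K$ by (2), and compute $c$ by (3).
>
> **Return:** The rejections of BH at level $\alpha/c$ applied to $(\tilde p_k)$.

**Theorem 1 (FDR control for arbitrary tests).** *In the setting of Section 1.2, both versions of Algorithm 1 satisfy $\mathrm{FDR}\le K_0\alpha/K$. More strongly, if $d$ attains the minimum in (3), then*
$$
\Big(\mathbb E\big[\,\mathbb E[\mathrm{FDP}\mid X]^d\,\big]\Big)^{1/d}\le \frac{K_0\alpha}{K}. \tag{4}
$$
*If $g=q$, then $c\le(1+q\log K)^{1/q}$. For any $q\ge g$, we have $c\to1$ when $K\to\infty$ and $g/\ell\to\infty$.*

For $K=1000$ and $g=q$, the factor $c$ is at most $7.49$, $3.66$, $1.96$ and $1.28$ for $q=1,2,5$ and $20$, respectively. By (4), the probability of drawing a reference whose conditional FDR exceeds $x\alpha$ is at most $x^{-d}$.

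The proof bounds the $d$th moment of a test's conditional size. This moment involves $d$ independent copies of the group. If each copy is rejected by at least $g\ge d$ blocks, then the copies can be matched to *distinct* rejecting blocks. Distinct blocks are independent, so the argument uses nothing about the test beyond (1).

The same calculation yields conditional validity.

**Corollary 1.** *Fix $t_0,\delta\in(0,1)$ and $d\le g$. Put*
$$
x=\big\{A_d\,(1+d\log(1/t_0))/\delta\big\}^{1/d}.
$$
*For each $k\in I_0$, with probability at least $1-\delta$ over $X$, the variable $x\max\{\tilde p_k,t_0\}$ is a valid p-value conditional on $X$. If all null groups have the same distribution and use the same test, this holds for all of them on a single event of probability at least $1-\delta$.*

On that event, any method designed for independent valid p-values can be applied conditionally on the reference.

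### 2.4 Comparison with private controls

Define power as the expected fraction of $I_1$ that is rejected.

**Theorem 2 (Power under every alternative).** *Fix $\alpha\in(0,1)$ and $0<\alpha^*<\alpha/(1+\alpha)$. Consider any sequence of problems as in Section 1.2 with $K_1\to\infty$ and $q/\ell\to\infty$. Choose $g$ with $g/\ell\to\infty$ and $g/q\to0$. Then the power of the randomized version of Algorithm 1 at level $\alpha$ is at least the power of BH with private controls at level $\alpha^*$, minus $o(1)$.*

The tests and distributions may change arbitrarily along the sequence. The factor $1+\alpha$ appears because the benchmark's false rejections also help to raise its threshold. For $\alpha=0.05$, one can take $\alpha^*=0.047$.

### 2.5 The number of blocks that is necessary

Fix $\alpha\in(0,1)$, $\beta\in(0,1]$ and $\lambda>1$. Call a nonempty set $S\subset I_1$ **$(\beta,\lambda)$-detectable** if, for every $k\in S$,
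$$
\mathbb P\{p_k(X^1,Y_k)\le t_S\mid Y_k\}\ge\beta\quad\text{almost surely},
\qquad t_S=\frac{\alpha\beta|S|}{\lambda K}.
$$
With private controls, BH at any fixed level above $\alpha/\lambda$ finds at least a fraction $\beta-o_P(1)$ of such a set as $|S|\to\infty$. Thus $\lambda$ measures the slack in the level that is available to pay for sharing.

**Theorem 3 (Sharp threshold).** *Let $K\to\infty$, and put*
$$
q^*=\frac{\log\log K}{\mathrm{kl}(\beta,\beta/\lambda)}.
$$

*(a) If $\liminf q/q^*>1$, then the deterministic version of Algorithm 1, with a suitable $g$, rejects a fraction $1-o_P(1)$ of any $(\beta,\lambda)$-detectable set. This holds uniformly over tests and distributions.*

*(b) If $\limsup q/q^*<1$, there are testing problems satisfying (1) and a constant $\kappa<1$ with the following property. For every procedure that controls the FDR at level $\alpha$ in these problems, there is a distribution under which a $(\beta,\lambda)$-detectable set exists but*
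$$
\mathbb P\{\text{at least one rejection}\}\le\kappa+o(1).
$$
*The procedure may use all the raw data. If $q=o(\ell)$, one can take $\kappa=\alpha$.*

For $\beta=1$, the threshold is $q^*=\log\log K/\log\lambda$, or equivalently $\lambda=(\log K)^{1/q^*}$. Hence the $q$th root in Theorem 1 is asymptotically optimal when $q$ has order $\log\log K$.

The obstruction is that the unknown number of signals ranges over about $\log K$ scales. With too few blocks, there will be a scale at which the blocks imitate a real signal by chance.

**Remark 1.** The hypotheses in part (b) are constructed for the purpose. However, their arrays of p-values can be reproduced, within any total variation error, by distribution-free tests of equality of distributions (Appendix A.6). The obstruction therefore also applies to that problem for procedures that see only the array.

### 2.6 Special case: batch conformal p-values with arbitrary scores

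We now return to equality of distributions, and use the reference without splitting it. The reference contains $n$ i.i.d. points from $P$. Group $k$ contains $m$ i.i.d. points from $P^{(k)}$, and $H_k$ states that $P^{(k)}=P$.

Let $s_k$ be any fixed symmetric real function of $m$ points. Pool the reference with group $k$, and set
$$
p_k=\binom{n+m}{m}^{-1}\#\{\text{$m$-subsets $B$ of the pool}:\ s_k(B)\ge s_k(Y_k)\}. \tag{5}
$$
An order statistic of a scalar score gives the p-value of Lee et al. A sum gives the one-sided Fisher–Pitman permutation test.

**Theorem 4 (Exact order of the correction).** *Fix a non-integer $\gamma>1$ and put $r=\lfloor\gamma\rfloor$. Let $n=mM$ and $K=\lfloor M^\gamma\rfloor$, where $M$ is a sufficiently large integer. The following statements hold uniformly in $m$.*

*(a) For all scores and distributions, BH applied to (5) at any level $a\in[1/\log K,1)$ satisfies*
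$$
\mathrm{FDR}\le C_\gamma\, a\,(\log\log K)^r.
$$

*(b) For each $\delta\in(0,1)$ there is a constant $C_{\gamma,\delta}$ such that the following holds for $M$ large enough, depending on $\delta$. For every $m>\gamma$, there are a distribution $P$ and a score common to all groups for which, under the global null, BH at any level of at least $C_{\gamma,\delta}(\log\log K)^{-r}$ has $\mathrm{FDR}\ge1-\delta$.*

In particular, the worst-case FDR at a fixed level tends to one, even for groups of size two when $1<\gamma<2$. On the other hand, the required correction is far smaller than $\log K$.

In part (a), the blocks appear only in the proof. A sharp hypercontractive inequality shows that a small full-sample p-value usually remains small against most blocks. The moment bound behind Theorem 1 then applies.

## 3 Discussion

For arbitrary tests, order $\log\log K$ shared blocks can take the place of $K$ private ones, and this order cannot be reduced in general.

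The results have limits. Theorem 2 compares tests that use controls of the block size $n_0$. Splitting therefore has a real cost when the whole reference is no larger than one group. The lower bounds are worst-case statements, and do not show that any particular classical statistic fails.

It remains open whether the factor $\log\log K$ in Theorem 3(b) is necessary for equality of distributions when the procedure may use the raw data. In that problem the null groups themselves carry information about the reference distribution.

## A Proofs of theorems

### A.1 Supporting lemmas

**Lemma 1.** *Suppose that $K$ p-values are independent given $X$, with conditional distribution functions $F_k$. Put $t_i=ai/K$. Then BH at level $a$ satisfies*
$$
\mathbb E[\mathrm{FDP}\mid X]\le\frac aK\sum_{k\in I_0}\max_{i\in[K]}\frac{F_k(t_i)}{t_i}.
$$

*Proof.* Let $R_k\ge1$ be the number of rejections when the $k$th p-value is replaced by zero. Hypothesis $k$ is rejected exactly when its p-value is at most $t_{R_k}$, and in that case there are $R_k$ rejections. Given $X$, the variable $R_k$ is independent of the $k$th p-value. Therefore
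$$
\mathbb E[\mathrm{FDP}\mid X]
=\sum_{k\in I_0}\mathbb E\Big[\frac{F_k(t_{R_k})}{R_k}\,\Big|\,X\Big]
=\frac aK\sum_{k\in I_0}\mathbb E\Big[\frac{F_k(t_{R_k})}{t_{R_k}}\,\Big|\,X\Big].\qquad\square
$$

**Lemma 2.** *Let $k\in I_0$ and $F_k(t)=\mathbb P\{\tilde p_k\le t\mid X\}$, for either version in (2). Then $\mathbb E[F_k(t)^d]\le A_dt^d$ for all $t>0$ and $1\le d\le g$.*

*Proof.* Consider first the randomized version. Let $Y^1,\dots,Y^d$ be independent copies of $Y_k$, independent of $X$, and put
$$
B_i=\#\{j:\ p_k(X^j,Y^i)\le t\}.
$$
By (2), $F_k(t)=\mathbb E[(B_1/q)\mathbf 1\{B_1\ge g\}\mid X]$. The $B_i$ are i.i.d. given $X$, so
$$
\mathbb E[F_k(t)^d]=\mathbb E\prod_{i=1}^d\frac{B_i}{q}\mathbf 1\{B_i\ge g\}. \tag{6}
$$

Let $N$ count the tuples $(j_1,\dots,j_d)$ of distinct indices such that $p_k(X^{j_i},Y^i)\le t$ for every $i$. For a fixed tuple, the $d$ pairs $(X^{j_i},Y^i)$ are independent. Hence (1) gives
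$$
\mathbb EN\le q(q-1)\cdots(q-d+1)\,t^d.
$$
If every $B_i\ge g$, choosing the indices one at a time gives
$$
N\ge\prod_{i=1}^d(B_i-i+1)\ge\prod_{i=1}^dB_i\Big(1-\frac{i-1}{g}\Big).
$$
Substitution in (6) proves the claim for the randomized version.

For the deterministic version, $\mathbf 1\{B\ge g\}\le(q/g)(B/q)\mathbf 1\{B\ge g\}$ implies
$$
F_k^{\rm det}(t)\le (q/g)\,F_k^{\rm rand}(gt/q).
$$
The same moment bound follows. $\square$

The next lemma uses the sharp hypercontractive inequality on finite product spaces (Wolff, 2007; O'Donnell, 2014, Theorem 10.18 and the General Hypercontractivity Theorem). We state the form needed.

Let $\nu$ be uniform on $\Omega=[M+1]^m$, with $M\ge2$. Write $f=\sum_d f^{=d}$ for the orthogonal Hoeffding decomposition by degree. The operator $T_\tau f=\sum_d\tau^df^{=d}$ averages $f$ after independently keeping each coordinate with probability $\tau$ and otherwise redrawing it uniformly. For $s>2$ and $u=\log M$,
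$$
\sum_d\sigma^d\|f^{=d}\|_2^2\le\|f\|_{s/(s-1)}^2
\qquad\text{whenever}\quad
0\le\sigma\le\frac{\sinh(u/s)}{\sinh(u-u/s)}. \tag{7}
$$

**Lemma 3.** *Use $\gamma,r,K,M$ as in Theorem 4, and put $q=\lceil\ell\rceil$ and $\Lambda=2^{r+2}q^r$. For all sufficiently large $M$, all $m$, all $0\le\tau\le q/M$, all $t\ge1/(K\log K)$, and all $E\subset\Omega$ with $\nu(E)\le t$,*
$$
\nu\{y:\ T_\tau\mathbf 1_E(y)>\Lambda t\}\le t/\log K.
$$

*Proof.* Fix $\gamma'\in(\gamma,r+1)$. For large $M$, we have $t/\log K\ge M^{-\gamma'}$.

Given $0<w<M-1$, choose $s>2$ with $M^{2/s}=1+w$. The ratio of hyperbolic sines in (7) is then at least $w/M$. Consequently, if $\nu(B)\le v$ and $v\ge M^{-\gamma'}$,
$$
\sum_d(w/M)^d\|\mathbf 1_B^{=d}\|_2^2\le v^{2-2/s}\le v^2(1+w)^{\gamma'}. \tag{8}
$$

Let $B$ be the set in the statement, and suppose that $\nu(B)>t/\log K$. Put $z_d=|\langle\mathbf 1_B^{=d},\mathbf 1_E^{=d}\rangle|$. Applying (8) to $B$ and to $E$, and using Cauchy–Schwarz, gives
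$$
\sum_d(w/M)^dz_d\le t\,\nu(B)(1+w)^{\gamma'}.
$$
Use $w=1$ for the degrees $d\le r$, and $w=\sqrt M$ for the degrees $d>r$. This yields
$$
\langle\mathbf 1_B,T_\tau\mathbf 1_E\rangle
\le t\,\nu(B)\Big\{2^{\gamma'}q^r+\Big(\frac q{\sqrt M}\Big)^{r+1}(1+\sqrt M)^{\gamma'}\Big\}.
$$
The second term in braces tends to zero because $\gamma'<r+1$. The right side is therefore less than $\Lambda t\,\nu(B)$, which contradicts the definition of $B$. $\square$

### A.2 Proof of Theorem 1 and Corollary 1

The $\tilde p_k$ are independent given $X$. Put $t_i=\alpha i/(cK)$, and for $k\in I_0$ let $W_k=\max_iF_k(t_i)/t_i$. Since $F_k$ is nondecreasing,
$$
W_k^d\le\frac{F_k(t_K)^d}{t_K^d}+\sum_{i=1}^{K-1}F_k(t_i)^d\big(t_i^{-d}-t_{i+1}^{-d}\big).
$$
Indeed, for each $j$, the terms with index at least $j$ already sum to at least $F_k(t_j)^d/t_j^d$. Lemma 2 now gives
$$
\mathbb EW_k^d\le A_d\Big[1+\sum_{i=1}^{K-1}\Big\{1-\Big(\frac i{i+1}\Big)^d\Big\}\Big]=A_dH_{K,d}.
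$$
For the minimizing $d$, the right side is $c^d$. Lemma 1 and Minkowski's inequality prove (4). Jensen's inequality gives the FDR bound.

The inequality $1-x^d\le d\log(1/x)$ shows that $H_{K,d}\le1+d\log K$. When $g=q$, we have $A_q=1$, so $c\le(1+q\log K)^{1/q}$.

For $d\le g/2$, we have $\log A_d\le\sum_{i<d}2i/g\le d^2/g$. Therefore
$$
0\le\log c\le\frac dg+\frac{\log(1+d\log K)}d.
$$
If $g/\ell\to\infty$, the choice $d=\lfloor\sqrt{g\ell}\rfloor$ makes the right side tend to zero. This proves Theorem 1.

For the corollary, monotonicity similarly gives
$$
\sup_{t_0\le t\le1}\frac{F_k(t)^d}{t^d}\le F_k(1)^d+d\int_{t_0}^1\frac{F_k(t)^d}{t^{d+1}}\,dt.
$$
The right side has mean at most $A_d(1+d\log(1/t_0))$. By Markov's inequality, with probability at least $1-\delta$ we have $F_k(t)\le xt$ for all $t\in[t_0,1]$. This implies conditional validity of $x\max\{\tilde p_k,t_0\}$. If the null groups share a distribution and a test, their functions $F_k$ coincide. $\square$

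### A.3 Proof of Theorem 2

Choose $\alpha_1$ with $\alpha^*/(1-\alpha^*)<\alpha_1<\alpha$. Define
$$
G(t)=\frac1{K_1}\sum_{k\in I_1}\mathbb P\{p_k(X^1,Y_k)\le t\},
\qquad
t^\circ=\sup\{t\in[0,1]:K_1G(t)\ge Kt/\alpha_1\}.
$$
Since $G$ is nondecreasing, $t^\circ$ itself satisfies the defining inequality. We show that Algorithm 1 has power at least $G(t^\circ)-o(1)$, and that the benchmark has power at most $G(t^\circ)+o(1)$.

**The shared reference.** Let $Q$ be the fraction of $k\in I_1$ with $p_{k,(U_k)}\le t^\circ$. Its mean is $G(t^\circ)$.

Given the data, $Q$ is an average of $K_1$ independent indicators. Its conditional mean is
$$
\frac1q\sum_{j=1}^q\frac1{K_1}\sum_{k\in I_1}\mathbf 1\{p_k(X^j,Y_k)\le t^\circ\}.
$$
Given the groups, this is an average of $q$ independent variables in $[0,1]$. Its mean given the groups is in turn an average of $K_1$ independent variables in $[0,1]$. Hence
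$$
\operatorname{Var}Q\le\frac1{2K_1}+\frac1{4q}\to0.
$$

The expected fraction of groups with $U_k<g$ is at most $g/q\to0$. Thus at least $K_1\{G(t^\circ)-o_P(1)\}$ non-null groups have $\tilde p_k\le t^\circ$.

Along any subsequence on which $G(t^\circ)$ is bounded away from zero, this count is at least $(1-o_P(1))Kt^\circ/\alpha_1$. Since $c\to1$ and $\alpha_1<\alpha$, all these groups are rejected with probability tending to one. Along subsequences with $G(t^\circ)\to0$, the required bound is trivial.

**Private controls.** Let $\hat G$ be the empirical distribution function of the non-null benchmark p-values. They are independent and $\mathbb E\hat G=G$. Chebyshev's inequality at finitely many quantiles of $G$ and their left limits, together with monotonicity, gives $\sup_t|\hat G(t)-G(t)|=o_P(1)$.

Fix $\varepsilon>0$ and put $t_0=\alpha^*\varepsilon K_1/K$, so that $Kt_0\to\infty$. The null p-values are independent and valid. Their counting process $V(t)$ can therefore be dominated by the counting process $N(t)$ of $K$ independent uniforms. The process $N(t)/(Kt)$ is a reverse martingale with variance at most $1/(Kt_0)$ at $t_0$. Doob's inequality gives
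$$
V(t)\le(1+o_P(1))Kt\qquad\text{uniformly for }t\ge t_0.
$$

Suppose that the benchmark makes $R$ rejections, and let $T=\alpha^*R/K$. On the event $\hat G(T)\ge\varepsilon$, we have $T\ge t_0$ and
$$
K_1\hat G(T)=R-V(T)\ge KT\Big(\frac1{\alpha^*}-1-o_P(1)\Big).
$$
On the same event, $G(T)=(1+o_P(1))\hat G(T)$. Since $1/\alpha^*-1>1/\alpha_1$, it follows that $T\le t^\circ$ outside an event of vanishing probability. Therefore $\hat G(T)\le\max\{\varepsilon,G(t^\circ)\}+o_P(1)$. Take expectations and let $\varepsilon\downarrow0$. $\square$

### A.4 Proof of Theorem 3(a)

By continuity, we can choose $\lambda'\in(1,\lambda)$ and then $\beta'\in(0,\beta)$ such that, with $\eta=\beta'/\lambda'$,
$$
\beta\lambda'<\beta'\lambda,\qquad
\liminf\frac{q\,\mathrm{kl}(\beta',\eta)}{\ell}>1.
$$
Take $g=\lceil\beta'q\rceil$ and $d=\lfloor q(\beta'-\eta)/(1-\eta)\rfloor$. Then $(g-d)/(q-d)\to\eta$.

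We have $A_d=(g/q)^d\binom qd/\binom gd$ and $(g/q)^d=(\beta')^de^{O(1)}$. Stirling's formula therefore gives
$$
\frac{A_d}{(\lambda')^{d}}
=e^{O(1)}\frac{\binom qd\eta^d}{\binom gd}
=e^{O(1)}\frac{\mathrm b(g;q,\eta)}{\mathrm b(g-d;q-d,\eta)}
=\exp\{-q\,\mathrm{kl}(\beta',\eta)+o(q)\}.
$$
Since $H_{K,d}\le1+q\log K$, it follows that $A_dH_{K,d}/(\lambda')^d\to0$. Hence $c\le\lambda'$ for large $K$.

Let $S$ be detectable and $k\in S$. Given $Y_k$, the number of blocks with $p_k(X^j,Y_k)\le t_S$ stochastically dominates $\mathrm{Bin}(q,\beta)$. It is thus at least $g$ with probability tending to one, uniformly. By Markov's inequality, a fraction $1-o_P(1)$ of $S$ satisfies
$$
\tilde p_k\le\frac{t_S}{\beta'}
=\frac{\beta\lambda'}{\beta'\lambda}\cdot\frac{\alpha|S|}{\lambda'K}.
$$
The first factor on the right is a constant less than one. With probability tending to one, BH at level $\alpha/c\ge\alpha/\lambda'$ therefore rejects all these groups. $\square$

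### A.5 Proof of Theorem 3(b)

Choose $\lambda_*>\lambda$ such that, with $\eta=\beta/\lambda_*$,
$$
\limsup q\,\mathrm{kl}(\beta,\eta)/\ell<1. \tag{9}
$$
Then choose $a\in(\alpha,1]$ with $a<\alpha\lambda_*/\lambda$. We prove the result with $\kappa=\alpha/a$. If $q=o(\ell)$, any $\lambda_*$ is allowed, and we can take $a=1$.

**The testing problem.** Put
$$
J=\Big\lfloor\frac{\log K}{4\ell}\Big\rfloor,\qquad
\pi_j=(\log K)^{-j},\qquad
t_j=\Big(1-\frac1{\log K}\Big)\frac{\alpha\beta\pi_j}{\lambda}\quad(j\in[J]).
$$
Then $\log J\sim\ell$ and $\pi_j\ge K^{-1/4}$. Also $\sum_{i\ge j}\pi_i=(1+o(1))\pi_j$, uniformly in $j$.

A block is a vector $x\in\{0,1\}^J$, and a group is an element $y\in\{0,\dots,J\}$. Every group uses the test
$$
p(x,y)=\begin{cases}t_y,& y\ge1\text{ and }x_y=1,\\ 1,&\text{otherwise.}\end{cases}
$$
Let $H_k$ be the statement that $p(X^1,Y_k)$ is a valid p-value. Thus (1) holds by definition.

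**The baseline mixture $\Pi_0$.** The coordinates of each block are independent Bernoulli$(\eta)$ variables. Independently, each group is assigned type $j\in[J]$ with probability $(1-a)\pi_j$, in which case $Y_k=j$ surely. Otherwise it has *null type*, and
$$
\mathbb P\{Y_k=j\}=\frac{a\pi_j}{1-(1-a)\sum_i\pi_i},\qquad j\in[J],
$$
with the remaining mass at zero.

For a group of null type, and large $K$,
$$
\mathbb P\{p\le t_j\}=(1+o(1))\eta a\pi_j<t_j, \tag{10}
$$
because $\eta a<\alpha\beta/\lambda$. Its hypothesis is therefore true.

Marginally, the $Y_k$ are i.i.d. with $\mathbb P\{Y_k=j\}=\pi_j$. Given all the data, each group has null type with probability at least $a$. The conditional mean of the FDP is thus at least $a$ whenever something is rejected. Averaging the FDR guarantee over the types yields
$$
\Pi_0\{\text{at least one rejection}\}\le\alpha/a. \tag{11}
$$

**The alternative mixture $\Pi_j$.** Change coordinate $j$ of every block to Bernoulli$(\beta)$. Give each group type $j$ with probability $\pi_j$, and keep the probabilities of the types $i\in[J]\setminus\{j\}$. For the null type, use its previous law conditioned on $Y_k\ne j$. The marginal law of the groups is unchanged, and the null type still satisfies $\mathbb P\{p\le t_i\}<t_i$ for every $i$.

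Let $S$ be the set of groups of type $j$. They are non-null because $\beta>t_j$. Since $K\pi_j\ge K^{3/4}$, Chebyshev's inequality gives $|S|\ge(1-1/\log K)K\pi_j$ with probability tending to one, uniformly in $j$. On this event $t_j\le t_S$, so $S$ is $(\beta,\lambda)$-detectable.

**The mixtures cannot be distinguished.** The likelihood ratio $L_j$ of the data under $\Pi_j$ relative to $\Pi_0$ depends only on coordinate $j$ of the blocks. Under $\Pi_0$, the $L_j$ are therefore i.i.d. with mean one.

Under $\Pi_j$, the variable $\log L_j$ has mean $q\,\mathrm{kl}(\beta,\eta)$ and variance $O(q)=O(\ell)$. By (9), there is $\varepsilon>0$ such that $\Pi_j\{L_j\le J^{1-\varepsilon}\}\to1$.

Under $\Pi_0$, it follows that
$$
\frac1J\sum_jL_j\mathbf 1\{L_j\le J^{1-\varepsilon}\}
$$
has mean tending to one and variance at most $J^{-\varepsilon}$. The omitted terms have total mean tending to zero. Hence $J^{-1}\sum_jL_j\to1$ in $L^1(\Pi_0)$.

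By (11), the probability of any rejection under $J^{-1}\sum_j\Pi_j$ is at most $\alpha/a+o(1)$. The set $S$ is detectable with probability $1-o(1)$. Some fixed $j$ and some fixed assignment of types therefore have a detectable set and rejection probability at most $\alpha/a+o(1)$. $\square$

### A.6 Justification of Remark 1

Fix $K$, $q$ and one of the distributions in Appendix A.5. Let an observation be $(u,v,z)\in[0,1)^2\times\{0,\dots,J\}$. Under $P$, the coordinates $u$ and $v$ are independent uniforms and $z=0$. Each group contains one observation. A null-type group is drawn from $P$, and a type-$j$ group differs only in having $z=j$.

From a block of $n_0$ observations, generate $x$ with the required law as a function of $\sum u\bmod1$. From a group, set $y=z$ if $z\ge1$. Otherwise generate $y$ from $v$ with the null-type law.

Let $T=p(x,y)$, and let $T'$ be its lower-tail permutation p-value over the $n_0+1$ choices of the test point. Then $\max\{T,T'\}$ is valid for equality of distributions under every common distribution.

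For $n_0\ge2$, the $n_0$ statistics obtained from non-identity choices are pairwise independent and have the null law of $T$. Their empirical distribution converges to that law as $n_0\to\infty$. The strict inequalities $\mathbb P\{p\le t_i\}<t_i$ then show that $T'\le T$ with probability tending to one. The whole array of reported p-values therefore equals the desired array with probability tending to one. $\square$

### A.7 Proof of Theorem 4(a)

Fix a null group and drop its index. Write $X$ for the whole reference and $F(t)=\mathbb P\{p\le t\mid X\}$. By Lemma 1, it suffices to show that
$$
\mathbb E\max_{i\in[K]}\frac{F(t_i)}{t_i}\le C\ell^r,\qquad t_i=ai/K. \tag{12}
$$
Throughout, constants depend only on $\gamma$.

**Step 1: Reduction to a product space.** Divide the reference at random into $m$ classes of size $M$. Add the $i$th point of the group to class $i$. A *transversal* selects one point from each class. Let $p^\circ$ be the fraction of transversals whose score is at least $s(Y)$.

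Let $z_i$ be the corresponding fraction among all $m$-subsets of the pool that contain exactly $i$ points of $Y$. With $\rho=1/(M+1)$,
$$
p=\sum_iw_iz_i,\qquad
\mathbb E[p^\circ\mid\text{data}]=\sum_i\mathrm b(i;m,\rho)z_i,
$$
where the hypergeometric weights can be written as
$$
w_i=\mathrm b(i;m,\rho)\,\frac{\mathrm b(m-i;n,\rho)}{\mathrm b(m;n+m,\rho)}.
$$

Put $D=2\gamma+3$. If $0\le i\le m$ and $|i-m\rho|\le D\sqrt m$, then $|m-i-n\rho|\le D\sqrt m$. Stirling's formula gives
$$
\mathrm b(m-i;n,\rho)\ge \frac1{C\sqrt m},\qquad
\mathrm b(m;n+m,\rho)\le \frac C{\sqrt m}.
$$
For the first bound, use $n\,\mathrm{kl}((m-i)/n,\rho)\le(m-i-n\rho)^2/\{n\rho(1-\rho)\}\le4D^2$. Thus $\mathrm b(i;m,\rho)\le Cw_i$ in this range.

The binomial probability outside the range is at most $M^{-\gamma-1}$ for large $M$. If $m\le M$, only the upper tail contributes, and it is at most
$$
\{em\rho/(D\sqrt m)\}^{D\sqrt m}\le M^{-D/2}.
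$$
If $m>M$, Bernstein's inequality bounds the probability by $2\exp(-\sqrt M/C)$.

Consequently $\mathbb E[p^\circ\mid\text{data}]\le Cp+M^{-\gamma-1}$. For $t\ge t_1$, we have $t\ge M^{-\gamma-1}$. Markov's inequality therefore gives a constant $C_1\ge1$ such that
$$
p\le t\quad\Longrightarrow\quad\mathbb P\{p^\circ\le C_1t\mid\text{data}\}\ge\tfrac12. \tag{13}
$$

**Step 2: Comparison with blocks.** Put $q=\lceil\ell\rceil$ and $M_0=\lfloor M/q\rfloor$. In each class, choose $q$ disjoint pieces of $M_0$ reference points at random. Block $j$ consists of the $j$th pieces of all classes.

Let $p^{[j]}$ be the transversal p-value computed from block $j$ and $Y$. The blocks are i.i.d., and each $p^{[j]}$ is valid by exchangeability within classes. Let $\bar p$ be the mean of $p^{[j]}$ over the choice of pieces. It does not depend on $j$.

List each full class in random order and condition on the listed values. The positions of the group's points then form a uniform element $y$ of $\Omega=[M+1]^m$. For $u\ge t_1$, let $E\subset\Omega$ be the set of transversals with $p^\circ\le u$. This is an upper level set of the score, and $\nu(E)\le u$.

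A random transversal from block $j$ and $Y$ keeps each coordinate of $y$ independently with probability $1/(M_0+1)$. Otherwise that coordinate is uniform over the other $M$ points of its class. This is the kernel of $T_\tau$ for some $0\le\tau\le1/(M_0+1)\le q/M$.

For $y\in E$, we thus have $\bar p\le T_\tau\mathbf 1_E(y)$. Lemma 3 gives
$$
\mathbb P\{p^\circ\le u,\ \bar p>\Lambda u\}\le u/\log K. \tag{14}
$$

**Step 3: The moment bound.** Put $g=\lceil q/2\rceil$, and form the deterministic $\tilde p$ from $p^{[1]},\dots,p^{[q]}$. Let $\tilde F$ be its distribution function conditional on the blocks.

Suppose that $\bar p\le\Lambda u$. Over the choice of pieces, each $p^{[j]}$ exceeds $4\Lambda u$ with probability at most $1/4$. With probability at least $1/2$, at least $g$ of them are at most $4\Lambda u$. In that case $\tilde p\le8\Lambda u$.

Combining this with (13) and (14), for $t\ge t_1$ we obtain
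$$
F(t)\le4\,\mathbb E[\tilde F(8\Lambda C_1t)\mid X]+2e(t),
\qquad \mathbb Ee(t)\le C_1t/\log K,
$$
where $e(t)=\mathbb P\{p^\circ\le C_1t,\ \bar p>\Lambda C_1t\mid X\}$.

By monotonicity of $F$, the maximum in (12) is at most twice the maximum over the dyadic grid $\{2^it_1:0\le i\le\lceil\log_2K\rceil\}$. This grid has $N\le2+\log_2K$ points.

Apply Lemma 2 with $d=g$, and bound the $g$th power of a maximum by the sum of $g$th powers. The left side of (12) is then at most
$$
64\Lambda C_1(A_gN)^{1/g}+4C_1N/\log K.
$$
Finally, $A_g\le g^g/g!\le e^g$, and $N^{1/g}$ is bounded because $g\ge\ell/2$. Since $\Lambda\le C\ell^r$, this proves (12). $\square$

### A.8 Proof of Theorem 4(b)

Put
$$
J=\Big\lfloor\frac{(\gamma-r)\log M}{2\ell}\Big\rfloor,\qquad
h_j=(\log K)^{-j},\qquad
\mu=\tfrac12\log J.
$$
Then $\mu\sim\ell/2$ and $h_j\ge M^{-(\gamma-r)/2}$ for $j\in[J]$.

Under $P$, an observation has a label in $\{0,\dots,J\}$ and an independent uniform mark in $[0,1)$. Each nonzero label has probability $\mu/n$. All groups are drawn from $P$.

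A batch receives score $j\ge1$ if exactly $r$ of its points have label $j$, all its other points have label zero, and the sum of its marks modulo one is at most $h_j$. All other batches receive score zero.

**An unseen label.** Let $N_j$ count the reference points with label $j$. We have $\mathbb P\{N_j=0\}=(1+o(1))J^{-1/2}$, and these events are pairwise negatively correlated. By Chebyshev's inequality, some $N_j$ is zero with probability tending to one.

Also $\max_jN_j\le(\log J)^2$ with probability tending to one, by the bound $\mathbb P\{N_j\ge x\}\le(e\mu/x)^x$. Condition on reference labels with both properties, and fix $j$ with $N_j=0$.

**Many groups have score $j$.** Each group has score $j$ with probability
$$
\binom mr(\mu/n)^r(1-J\mu/n)^{m-r}h_j\ge c_\gamma(\mu/M)^rh_j
$$
for a constant $c_\gamma>0$. Let $S$ be the set of these groups. Since $KM^{-r}h_j\to\infty$, with probability tending to one,
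$$
|S|\ge\tfrac12c_\gamma K(\mu/M)^rh_j. \tag{15}
$$

**Their p-values are small.** Condition also on all the groups, so that only the reference marks remain random. Fix $k\in S$.

Every $m$-subset of the pool other than $Y_k$ contains a reference point, so its sum of marks is uniform modulo one. A uniformly chosen $m$-subset contains any $r$ specified points with probability at most $M^{-r}$. Score $j$ requires the $r$ points of $Y_k$ that have label $j$. Score $i>j$ requires $r$ of the $N_i$ reference points with label $i$. Hence the conditional mean of $p_k$ is at most
$$
\binom{n+m}{m}^{-1}+M^{-r}\Big(h_j+\sum_{i>j}N_i^rh_i\Big)\le3M^{-r}h_j.
$$
Here we used $\binom{n+m}{m}\ge M^m\ge M^{r+1}$ and $(\log J)^{2r}=o(\log K)$.

By Markov's inequality, with conditional probability at least $1-\delta/2$, the average of $p_k$ over $S$ is at most $6M^{-r}h_j/\delta$. At least half of these p-values are then at most $12M^{-r}h_j/\delta$. By (15), BH rejects them whenever its level is at least
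$$
\frac{48}{c_\gamma\,\delta\,\mu^r}.
$$
This quantity is at most $C_{\gamma,\delta}\ell^{-r}$. All hypotheses are true, so the FDR is at least $1-\delta/2-o(1)$, uniformly in $m>\gamma$. $\square$
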